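# How Much Can Stale Gradients Accelerate Asynchronous Federated Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous federated learning (AFL), the cloud updates the model with gradients computed on older models. Convergence bounds, with or without differential privacy, charge a penalty for this staleness, although it has been observed that staleness can also speed up training. We determine how large that speedup can be. For $L$-smooth convex losses, initial distance $R$, and predetermined nonnegative learning rates, the best worst-case error after $T$ updates with staleness at most $\tau<T$ is
$$LR^2\,(\tau+1)^{p-2}\,T^{-p+o(1)},\qquad p=\log_2(1+\sqrt2)\approx1.2716 .$$
This law joins the silver rate of gradient descent at $\tau=0$ to Nesterov's rate at $\tau=T-1$. The upper bound is attained by the plain asynchronous update, with one gradient per iteration and no momentum variable. The lower bound holds for every delay pattern, even if each iteration may combine all gradients of age at most $\tau$.

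## 1 Introduction

Federated learning trains a common model on data that remain on edge servers. These servers run at different speeds, so the cloud often applies each gradient when it arrives. This removes waiting, but the gradient may then be several iterations old.

Li, Yang, Ren and Zhao [1] analyze this update under differential privacy (DP). The error bound for their algorithm AUDP consists of a noise term and an optimization term of order $\tau^2\log T/T$. Their Remark 3 suggests that moderately stale gradients can accelerate training, and their algorithm MAPA adjusts the learning rate in stages. Together these raise a question: if learning rates and staleness are both used as well as possible, how small can the optimization term be?

Without staleness, the answer is now known to be the silver rate $\Theta(T^{-p})$ [7], [13]. No first-order method beats $T^{-2}$ [14]. We determine the exponent for every staleness bound. Our contributions are the following.

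1. We prove that every schedule with staleness at most $\tau$ has error at least $(\tau+1)^{p-2}T^{-p-o(1)}$. Thus subpolynomial staleness cannot improve the silver exponent, and Nesterov's exponent requires $\tau=T^{1-o(1)}$.
2. We construct a multi-stage schedule that matches this bound for every $\tau$. Staleness $\tau$ is therefore worth a factor of about $\tau^{0.728}$ over the best use of fresh gradients.
3. We show that the lower bound persists under rotation-invariant privacy noise of fixed variance in high dimension.

Section 2 discusses earlier work. Section 3 gives the model and the main theorem, and Section 4 treats privacy noise. Sections 5 and 6 prove the upper bounds, Section 7 proves the lower bound, and Section 8 concludes. Longer proofs are in the Appendix.

## 2 Related Work

Most analyses of delayed gradients bound the harm that delay causes [2], [3]. The lower bounds in [3], [4] force every gradient to be old. Here staleness is permitted and fresh gradients remain available, so those bounds do not apply. Mitliagkas et al. [5] show that geometrically distributed staleness produces a momentum term in the expected iterates. They do not obtain worst-case accelerated rates for convex losses.

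For fresh gradients, Altschuler and Parrilo [7] obtain the rate $T^{-p}$. Grimmer, Shu and Wang [8] and Zhang and Jiang [9] derive it from rules for concatenating schedules. Our Lemma 3 extends their concatenation to blocks that end with an approximate subgradient. Lemma 2 uses Nesterov's acceleration [6] in Güler's proximal form [15], with an error condition in the spirit of Monteiro and Svaiter [16].

Ma and Chen [10] introduced lower bounds that select long steps as checkpoints. Jung, Cho and Yun [11] chained one-sided Huber functions and gave an extremal argument for choosing checkpoints. Ye and Liu [12] reached the silver exponent by bending the gradient along a circular arc. Jeong and Hong [13] made the bound sharp up to constants. For $\tau=0$, the last two results are sharper than ours.

We borrow the checkpoint chain from [10], [11] and the arc from [12]. Lemma 8 is the argument of [11] with a general constant. Those constructions use the freshness of each gradient. With staleness, one long step can be split into many interleaved messages, and the method can run a fully accelerated scheme inside every window of $\tau$ iterations. Our main new step is to show that such a window behaves like a single fresh step, up to an additive $\tilde O(\tau^2)$ in its total learning rate.

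## 3 System Models and Problem Statement

### 3.1 Convex Optimization based Machine Learning

**Assumption 1.** The loss $f$ is convex on a Euclidean space, $\nabla f$ is $L$-Lipschitz, and some minimizer $x^*$ satisfies $\|x_0-x^*\|\le R$.

By rescaling, we take $L=R=1$. In general, learning rates are divided by $L$ and errors are multiplied by $LR^2$.

### 3.2 Asynchronous Update based Federated Learning

The cloud performs
$$x_{t+1}=x_t-\sum_{s=0}^{t}\gamma_{s,t}\nabla f(x_s),\qquad t=0,\dots,T-1. \tag{1}$$

**Assumption 2.** The *schedule* $\gamma=(\gamma_{s,t})$ is nonnegative and does not depend on the gradient values. Moreover, $\gamma_{s,t}=0$ whenever $t-s>\tau$.

Throughout, $n=\tau+1$. A schedule is *single-message* if each iteration uses at most one gradient. This is the update of AUDP. General schedules also cover buffered aggregation and momentum truncated to $n$ terms.

**Remark 1.** In the protocol of [1], each new model is sent to only one edge server. Any single-message schedule can be run in that protocol with $n$ servers. Assign update $t$ to server $t\bmod n$. When the model it needs is current, give that server a turn with learning rate zero, so that it pulls this model. This at most doubles $T$ and keeps the staleness below $3n$, which affects only constants below.

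### 3.3 Problem Statement

Let $\mathcal E(\gamma)$ be the supremum of $f(x_T)-f(x^*)$ over all dimensions and all instances satisfying Assumption 1. Let $\mathcal R(T,\tau)$ be the infimum of $\mathcal E(\gamma)$ under Assumption 2. Let $\mathcal R_1(T,\tau)$ be the infimum over single-message schedules.

**Theorem 1.** There is an absolute constant $C$, and for every $q>p$ a constant $c_q>0$, such that for all $1\le n=\tau+1\le T$,
$$\frac{c_q}{\log^4(2T)}\cdot\frac1{n^2}\Big(\frac nT\Big)^{q}\ \le\ \mathcal R(T,\tau)\ \le\ \frac{C}{n^2}\Big(\frac nT\Big)^{p}$$
and
$$\mathcal R(T,\tau)\ \le\ \mathcal R_1(T,\tau)\ \le\ 2^{10\sqrt{\log_2 n}}\cdot\frac{C}{n^2}\Big(\frac nT\Big)^{p}.$$
In particular, if $n=T^{a+o(1)}$ with $0\le a\le1$, both optimal errors equal $T^{-p-(2-p)a+o(1)}$.

## 4 Differential Privacy

In [1], each edge server protects its mini-batch by adding rotation-invariant noise to its gradient. The cloud only post-processes these messages, so the per-iteration DP guarantee holds for every schedule. Noise might conceivably help a method escape a worst-case instance. In high dimension it does not.

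**Corollary 1.** Fix a schedule $\gamma$ and $\Delta_0<\infty$. Suppose each message carries rotation-invariant noise $\eta$ with $\mathbb E\|\eta\|^2\le\Delta_0$. In every sufficiently large dimension, some instance has expected error at least $\mathcal E(\gamma)/2$. Hence the lower bound of Theorem 1 applies.

*Proof.* Take an instance on $\mathbb R^d$ with error at least $\frac23\mathcal E(\gamma)$, and pad it with unused coordinates to dimension $d'$. The noise in the first $d$ coordinates has second moment at most $\Delta_0d/d'$. As $d'\to\infty$, these coordinates of $x_T$ converge in probability to their noiseless values. Fatou's lemma finishes the proof. ∎

From here on, gradients are exact.

## 5 Baseline Algorithm within One Staleness Window

### 5.1 Stages

Every convex $1$-smooth $f$ is the Moreau envelope $f(y)=\min_x\{h(x)+\fr12\|x-y\|^2\}$ of a closed proper convex function $h$ [17]. Thus $f\le h$, the two functions have the same minimizers and minimum, and $\nabla f(y)\in\partial h(y-\nabla f(y))$.

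Each model $x_s$ therefore supplies an affine function $\ell_s\le h$ with slope $\nabla f(x_s)$, which equals $h$ at $x_s-\nabla f(x_s)$.

**Definition 1.** Let $S>0$ and $\kappa\ge1$. An *$(S,\kappa)$-stage* is a finite schedule with two probability vectors $\pi',\pi''$ on its models, such that the following holds for every $f$ and every starting point $y$. Put $\ell'=\sum_s\pi'_s\ell_s$ and $\ell''=\sum_s\pi''_s\ell_s$, with slopes $G'$ and $G''$. The stage ends at $x=y-SG'$, and the nonnegative gaps $e'=h(x)-\ell'(x)$ and $e''=h(x)-\ell''(x)$ satisfy
$$e'+\kappa e''\le\tfrac S2\big(\|G'\|^2-\|G''\|^2\big). \tag{2}$$
Its *support* is the set of models used by $\pi'$ or $\pi''$.

One fresh step with learning rate $1$ is a $(1,1)$-stage. We call it the *unit step*.

**Lemma 1.** An $(S,\kappa)$-stage has error at most $1/(2S)$.

*Proof.* By (2),
$$h(x)-h(x^*)\le e'+\langle G',x-x^*\rangle\le\langle G',y-x^*\rangle-\tfrac S2\|G'\|^2\le\tfrac1{2S}.$$
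Now use $f\le h$. ∎

### 5.2 Convergence Analysis of the Baseline

**Lemma 2.** Suppose an $(S,1)$-stage has $N$ single-message updates and support size at most $m$. For every integer $k\ge1$, there is an $(S^+,1)$-stage with $S^+\ge k^2S/4$, support size at most $km$, and at most $kN+k^2m$ single-message updates. With general updates, its length is at most $kN+k$.

*Proof.* See Appendix A.1. ∎

For $n\ge4$, we define a *baseline stage* with parameters $(S_0,1)$ and length at most $n/2$.

For general updates, apply Lemma 2 once to the unit step with $k=\lfloor n/4\rfloor$. This gives $S_0\ge n^2/256$.

For single messages, let $J\ge0$ be the largest integer with $2^{J^2+2J}\le n/2$. Starting from the unit step, apply the lemma $J$ times with $k=2^J$. The length is at most $(1+Jk)k^J\le2^{J^2+2J}$. Maximality of $J$ gives $2^{J^2}>n2^{-4J-4}$, so
$$S_0\ge2^{2J^2-2J}\ge n^2\,2^{-10J-8},\qquad J\le\sqrt{\log_2n}. \tag{3}$$

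## 6 Multi Stage Algorithm for Asynchronous Federated Learning

### 6.1 Basic Idea

Gradients expire after $n$ iterations, so baseline stages must be connected using recent information only. We connect them by long moves along $G''$, with lengths that grow in the silver ratio. The coefficient $\kappa$ in (2) pays for the fact that $G''$ is only an approximate subgradient.

**Lemma 3.** Take an $(S,\kappa)$-stage and $0\le\beta\le\sqrt2-1$ with $\kappa\ge1+\beta$. Run the stage, move by $-\beta SG''$, and run the stage again. The result is a $(\lambda S,\lambda\kappa)$-stage with $\lambda=2+\beta$. Its vector $\pi''$ is that of the second run.

*Proof.* Index the two runs by $1,2$, and call their endpoints $x^1,x^2$. Put
$$P=SG_1',\quad a=SG_1'',\quad b=SG_2',\quad c=SG_2'',\quad v=x^1-x^2=\beta a+b.$$
Take $\ell'=(\ell_1'+\beta\ell_1''+\ell_2')/\lambda$ and $\ell''=\ell_2''$. Then $\lambda SG'=P+v$ is the total displacement, and $\lambda SG''=\lambda c$. With $\Delta=S(h(x^2)-h(x^1))$,
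$$\lambda Se'=S(e_1'+\beta e_1''+e_2')+(1+\beta)\Delta+\langle P+\beta a,v\rangle .$$
The inequalities $\ell_2'(x^1)\le h(x^1)$ and $\ell_1''(x^2)\le h(x^2)$ give
$$\Delta\le Se_2'-\langle b,v\rangle,\qquad-\Delta\le Se_1''+\langle a,v\rangle .$$
Apply these to $(1+\beta)\Delta=\lambda\Delta-\Delta$. Since $1+\beta\le\kappa$ and $1+\lambda\le\lambda^2$, inequality (2) for the two runs yields
$$\begin{aligned}
\lambda Se'+\lambda^2\kappa Se_2''
&\le\tfrac12(\|P\|^2-\|a\|^2)+\tfrac{\lambda^2}2(\|b\|^2-\|c\|^2)+\langle P+(1+\beta)a-\lambda b,v\rangle\\
&=\tfrac12\|P+v\|^2-\tfrac12\|\lambda c\|^2-\tfrac12(1-2\beta-\beta^2)\|a-b\|^2 .
\end{aligned}$$
The last term is nonpositive. Dividing by $\lambda S$ gives (2). ∎

### 6.2 The Algorithm and Its Convergence

**Algorithm 1.**

1. Start with the baseline stage. If $n<4$, start with the unit step.
2. Apply Lemma 3 a total of $j=\lfloor\log_2(T/n)\rfloor$ times. Use $\beta=0$ the first time and $\beta=\sqrt2-1$ afterwards.
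3. Execute the resulting schedule, and give any remaining iterations learning rate zero.

*Proof of the upper bounds in Theorem 1.* The first application raises $\kappa$ to $2$, so all later applications are valid.

Let $n\ge4$. Every long move uses only gradients from the baseline run immediately before it. It therefore takes at most $n/2$ single-message updates, each with staleness at most $n-1$. There are $2^j$ baseline runs, so the total length is at most $2^jn\le T$. If $n<4$, each long move uses the same gradient as the preceding unit step, and we merge the two into one fresh step.

The final stage has
$$S\ge(1+\sqrt2)^{j-1}S_0\ge(1+\sqrt2)^{-2}(T/n)^pS_0.$$
Lemma 1 and the bounds on $S_0$ in Section 5.2 give both claims. ∎

## 7 Worst-Case Evaluation of Arbitrary Schedules

### 7.1 Basic Idea

We build a loss in which selected updates make the model overshoot in a new coordinate. The overshoot activates a new term of the loss, which causes the next overshoot. Over $m$ iterations, an overshoot can be passed on at cost $O(m^2)$, whatever the learning rates are. Over long stretches, a second construction passes it on with an almost optimal constant. Combining them reduces the problem to a sequence of $O(T/n)$ numbers.

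Fix a schedule and $0<\delta\le1/10$. Put
$$K=1+\lceil\log_2T\rceil,\qquad B=192K/\delta .$$

### 7.2 Passing On an Overshoot

A *message* is a pair $(s,t)$ with $0\le t-s\le\tau$. It has *source* $s$, *arrival* $t$ and *weight* $\gamma_{s,t}$. Weights outside the horizon are zero. For a set $C$ of messages, $\gamma(C)$ is its total weight. For an integer interval $I$, $\gamma(I)$ is the weight of the messages with $[s,t]\subseteq I$.

For nonempty $C$, let $\alpha(C)$ be its last source, $\omega(C)$ its first arrival and $\bar\omega(C)$ its last arrival. We call $C$ a *packet* if $\alpha(C)\le\omega(C)$. No gradient in a packet sees the effect of another. Write $C\prec C'$ if all sources of $C'$ exceed $\bar\omega(C)$. Apart from the initial packet $C_0=\{(-n,-n)\}$, all packets lie in $[0,T-1]$.

A *link* is a function
$$\psi(x)=\max_{w\in\mathcal W}\{\langle w,z(x)\rangle-3\|w\|^2\},$$
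where $\mathcal W\ni0$ is compact and convex, and $z$ is affine with linear part of norm at most $\sqrt3$. Links are nonnegative, convex and $\frac12$-smooth, and have bounded gradients. A sum of links is $1$-smooth if each coordinate occurs in at most two of them. All runs below start at the first unit vector.

**Definition 2.** For $D>0$, the pair $(C,D)$ is *reachable* if there are a sum of links $\phi$, a coordinate $u$ and a threshold $\theta\ge0$ such that:

- $\phi(0)=0$, every coordinate occurs in at most two links, and $u$ occurs in at most one;
- $\partial_u\phi\le0$ everywhere, and $\partial_u\phi=0$ wherever $u\ge\theta$;
- the run on $\phi$ has $u_t\le\theta$ for $0\le t\le\omega(C)$, and
$$u_0+\sum_{s\le\omega(C),\ t\le\bar\omega(C)}\gamma_{s,t}|\partial_u\phi(x_s)|\ge\theta+D .$$

The pair $(C_0,1)$ is reachable, with $\phi=0$, $\theta=0$ and $u$ the first coordinate.

**Lemma 4.** Let $(C,D)$ be reachable.

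(a) If $C\prec C'$, $\gamma(C')\ge12$ and $m=\alpha(C')-\omega(C)$, then $\big(C',\,D\gamma(C')/(12m^2)\big)$ is reachable.

(b) $\mathcal E(\gamma)\ge D^2/(96T^3)$.

(c) $\mathcal E(\gamma)\ge D^2/(4(\sigma+3))$, where $\sigma=\gamma\big((\omega(C),T)\big)$.

**Lemma 5.** There is $A\ge1$, depending only on $\delta$, with the following property. Let $(C,D)$ be reachable, and let $C'$ be a packet whose sources are at least $t_0=\bar\omega(C)+n$. Suppose $Q\ge3$ bounds the weight of each of these two sets:

- the messages with source in $(\omega(C),t_0)$;
- the messages that arrive at or after the first source of $C'$ and before $\alpha(C')$.

Then $(C',D')$ is reachable, where
$$D'=\frac{(1-4\delta)\,D\,\gamma(C')}{\sigma+AQ},\qquad\sigma=\gamma\big((\omega(C),\alpha(C'))\big).$$

*Proofs.* See Appendices A.2–A.4. ∎

### 7.3 Replacing a Window by One Step

A *chain* is a sequence of packets $C_1\prec\dots\prec C_r$, each of weight at least $6/\delta$. Its *value* is
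$$\gamma(C_1)\prod_{i=2}^r\frac{\gamma(C_i)}{12(\alpha(C_i)-\omega(C_{i-1}))^2}.$$
Let $\operatorname{val}(I)$ be the largest value of a chain inside $I$, or $0$ if there is none. If one chain precedes another inside an interval of length $m$, their concatenation has value at least the product of their values divided by $12m^2$.

**Lemma 6.** If $|I|\le m$ and $\gamma(I)\ge8Bm^2$, then $\operatorname{val}(I)\ge\gamma(I)/(2K)$.

*Proof.* We show by induction that, for $|I|\le2^k$ and $k<K$,
$$\gamma(I)\le(k+1)\operatorname{val}(I)+B4^k. \tag{4}$$
Every packet inside $I$ weighs at most $\operatorname{val}(I)+6/\delta$. This proves the case $k=0$.

For $k\ge1$, split $I$ into halves of length at most $2^{k-1}$, with weights $b_1\ge b_2$. The messages crossing the split, if any, form a packet.

If $b_2\le B4^k/2$, apply induction to the heavier half. Adding $b_2$ and the crossing weight gives (4).

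Otherwise, induction shows that the halves have values at least $b_1/(2k)$ and $b_2/(2k)$. Concatenation gives
$$\operatorname{val}(I)\ge\frac{b_1b_2}{48k^24^k}\ge\frac{2b_1}k .$$
Thus $b_1+b_2\le k\operatorname{val}(I)$, and (4) follows again.

Finally, intersect $I$ with $[0,T-1]$ and take the least possible $k$. Then $\gamma(I)\le K\operatorname{val}(I)+4Bm^2$, which proves the lemma. ∎

Set
$$M=3nK,\qquad\Theta=8BKM^2=O(K^4n^2/\delta).$$
A chain $C_1\prec\dots\prec C_r$ inside an interval $W$ is *quiet* if each of these two sets weighs at most $\Theta$:

- the messages inside $W$ that arrive before $\alpha(C_1)$;
- the messages inside $W$ whose source is after $\omega(C_r)$.

Let $v(W)$ be the largest value of a quiet chain, or $0$ if there is none. The next lemma removes the factor $2K$ from Lemma 6. This is essential, because any constant loss per window would change the final exponent.

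**Lemma 7.** If $|W|\le M$, then $\gamma(W)\le(1+\delta)v(W)+4\Theta$.

*Proof.* Assume $\gamma(W)>4\Theta$, write $v=v(W)$, and consider only messages inside $W$. Let $t_-$ be the first time such that arrivals up to $t_-$ weigh at least $\Theta$. Let $t_+$ be the last time such that messages with source at least $t_+$ weigh at least $\Theta$.

The messages with $t<t_-$ or $s>t_+$ weigh at most $2\Theta$ in total. Any chain with $\alpha(C_1)\le t_-$ and $\omega(C_r)\ge t_+$ is quiet. If $t_+\le t_-$, the remaining messages form a single packet of this kind, and we are done.

Let $t_-<t_+$. By Lemma 6, the part of $W$ up to $t_-$ contains a chain $\mathcal C_-$ of value at least $\Theta/(2K)$. The part from $t_+$ on contains such a chain $\mathcal C_+$. Attaching either one multiplies a value by at least
$$\Gamma=\Theta/(24KM^2)=64K/\delta .$$
The remaining messages fall into four classes.

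1. Those with $s\le t_-$ and $t\ge t_+$ form a packet that is quiet by itself. They weigh at most $v+6/\delta$.
2. Those with $s\le t_-\le t<t_+$ form a packet that can be followed by $\mathcal C_+$. They weigh at most $v/\Gamma+6/\delta$.
3. Those with $t_-<s\le t_+\le t$ form a packet that can be preceded by $\mathcal C_-$. They weigh at most $v/\Gamma+6/\delta$.
4. For those inside $(t_-,t_+)$, if their weight is at least $\Theta$, apply Lemma 6 and attach both $\mathcal C_-$ and $\mathcal C_+$. They weigh at most $2Kv/\Gamma^2+\Theta$.

Add these bounds, using $2/\Gamma+2K/\Gamma^2\le\delta$ and $18/\delta\le\Theta$. ∎

### 7.4 Selecting the Windows

**Lemma 8.** Let $c\ge1$ and $\bar q=\log_2(1+\sqrt{1+c})$. Consider a list $d_0,v_1,d_1,\dots,v_N,d_N$ with $d_j>0$ and $v_j\ge0$. Deleting the entries $v_j$ with $j\in\mathcal J$ leaves $|\mathcal J|+1$ runs, with sums $S_i$. Put
$$\Psi(\mathcal J)=\prod_iS_i\prod_{j\in\mathcal J}\frac c{v_j}\in(0,\infty].$$
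Then $\min_{\mathcal J}\Psi(\mathcal J)\le\big(\sum_jd_j^{1/\bar q}\big)^{\bar q}$.

*Proof.* See Appendix A.5. ∎

*Proof of the lower bound in Theorem 1.* Put $c=(1+\delta)/(1-4\delta)$. Choose $\delta$ so small that $\bar q\le q$.

*Step 1: finding windows.* Divide the integers into blocks $[3nj,3n(j+1))$. Call a block *calm* if its weight is at most $8B(3n)^2$.

Suppose $K$ consecutive blocks are not calm. By Lemma 6, each has value at least $768(3n)^2$. Each concatenation costs at most $48(3n)^2$, so there is a chain of value at least $16^K$. Starting from $C_0$, Lemma 4(a) reaches $D\ge16^K/(48T^2)$. Since $2^K\ge2T$, Lemma 4(b) gives $\mathcal E(\gamma)\ge1/864$, which suffices.

We may therefore assume that every $K$ consecutive blocks contain a calm one. Call the middle $n$ times of each calm block a *seam*, and the intervals between consecutive seams *windows*. Windows have length at most $M$. Messages meeting a seam lie inside its calm block, so they weigh at most $\Theta$.

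Let $W_1,\dots,W_N$ be the windows meeting $[0,T-1]$. Then $1\le N\le3T/n$. Put $v_j=v(W_j)$ and $d=(5+2A)\Theta$.

*Step 2: connecting selected windows.* Select indices $j_1<\dots<j_k$ with $v_{j_i}>0$, and an optimal quiet chain in each selected window. Put $j_0=0$, $j_{k+1}=N+1$ and
$$S_i=(j_i-j_{i-1})d+\sum_{j_{i-1}<j<j_i}v_j .$$
Let $C$ be the last packet chosen in $W_{j_{i-1}}$, or $C_0$ if $i=1$. Let $C'$ be the first packet chosen in $W_{j_i}$.

Lemma 5 applies with $Q=2\Theta$. A seam provides the required separation, and $t_0=0$ for $C_0$. Each of the two sets in that lemma has weight at most $\Theta$ inside the relevant window, by quietness, and at most $\Theta$ meeting the adjacent seam.

The weight $\sigma$ comes from the two quiet ends, the intervening seams, and the skipped windows. By Lemma 7,
$$\sigma\le(1+\delta)\sum_{j_{i-1}<j<j_i}v_j+5(j_i-j_{i-1})\Theta .$$
Hence $\sigma+AQ\le(1+\delta)S_i$. Apply Lemma 5, and then Lemma 4(a) along the chain. This multiplies $D$ by at least $v_{j_i}/(cS_i)$.

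The same weight estimate holds after the last selected window. Lemma 4(c) therefore gives
$$\mathcal E(\gamma)\ge\frac{D^2}{8S_{k+1}},\qquad D=\prod_{i=1}^k\frac{v_{j_i}}{cS_i}. \tag{5}$$

*Step 3: choosing the selection.* Apply Lemma 8 with $d_0=\dots=d_{N-1}=d$ and $d_N=\bar d:=dN^{\bar q}$. The last run has sum
$$S'=S_{k+1}-d+\bar d\ge\max\{S_{k+1},\bar d\}.$$
The lemma supplies a selection with $S'/D\le2^{\bar q}\bar d$. By (5),
$$\mathcal E(\gamma)\ge\frac{D^2}{8S'}\ge\frac{S'}{8\cdot4^{\bar q}\bar d^2}\ge\frac1{8\cdot4^{\bar q}\,dN^{\bar q}} .$$
Finally, $d=O_\delta(K^4n^2)$ and $N^{\bar q}\le(3T/n)^q$. ∎

## 8 Conclusion

Staleness at most $\tau$ can reduce the optimization error of the asynchronous update by a factor $(\tau+1)^{2-p}$, and by no more, up to $T^{o(1)}$. This gives a quantitative answer to the observation in [1] over the whole range of staleness.

The result concerns the last iterate under predetermined nonnegative learning rates, without clipping. The lower bound covers every delay pattern. The upper bound assumes exact gradients and a chosen delay pattern. Removing the subpolynomial gaps, and finding the optimal joint dependence on staleness and privacy noise, remain open.

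## Appendix A: Proofs of Lemmas

### A.1 Proof of Lemma 2

Put $\ell=(\ell'+\ell'')/2$, with slope $G$. Since $\ell(y)-\ell(x)=S\langle G,G'\rangle$, inequality (2) with $\kappa=1$ is equivalent to
$$h(x)\le\ell(y)-S\|G\|^2. \tag{6}$$

Set $A_0=0$. Define $a_i>0$ and $A_i=A_{i-1}+a_i$ by $a_i^2=2SA_i$. Then $a_i\ge2S$ and $\sqrt{A_i}-\sqrt{A_{i-1}}\ge\sqrt{S/2}$. Hence $S^+:=A_k/2\ge k^2S/4$.

Start with $x^0=z^0=y$. For $i=1,\dots,k$, move to
$$y^i=(A_{i-1}x^{i-1}+a_iz^{i-1})/A_i .$$
Run the given stage from $y^i$, obtaining $x^i,\ell^i,G_i$. Set $z^i=z^{i-1}-a_iG_i$. The points $z^i$ are used only in the analysis.

*Learning rates.* The vector $w^i=x^i-z^i$ satisfies
$$w^i=\frac{A_{i-1}}{A_i}w^{i-1}+\Big(\frac{a_i}2-S\Big)G_i'+\frac{a_i}2G_i''.$$
It is therefore a nonnegative combination of at most $im$ gradients. Its coefficients sum to $A_i/2$, by induction, because $A_{i-1}^2/(2A_i)+a_i-S=A_i/2$.

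The move $y^i=x^{i-1}-(a_i/A_i)w^{i-1}$ thus has nonnegative learning rates. It takes at most $(i-1)m$ single-message updates, or one general update. This proves the length and support bounds.

*The inequality.* By (6) and $\ell^i\le h$,
$$\begin{aligned}
A_ih(x^i)&\le A_{i-1}h(x^{i-1})+a_i\ell^i(z^{i-1})-\tfrac12a_i^2\|G_i\|^2\\
&=A_{i-1}h(x^{i-1})+a_i\ell^i(y)+\tfrac12\|z^{i-1}-y\|^2-\tfrac12\|z^i-y\|^2 ,
\end{aligned}$$
where the term with $A_0$ is omitted. Summing gives
$$h(x^k)\le\bar\ell(y)-S^+\|\bar G\|^2,$$
where $\bar\ell=\sum_ia_i\ell^i/A_k$ has slope $\bar G$.

Both $y-x^k$ and $w^k$ are nonnegative combinations of gradients with coefficient sum $S^+$. Take their normalized coefficients as the new $\pi'$ and $\pi''$. Their average is the coefficient vector of $\bar\ell$, so (6) holds for the new stage. ∎

### A.2 Attaching a Link

Let $\phi,u,\theta$ witness that $(C,D)$ is reachable. Call a link $\psi$ *dormant* if it involves only $u$ and new coordinates, and vanishes whenever $u\le\theta$ and the new coordinates are zero.

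For a dormant link, $\phi+\psi$ satisfies Assumption 1 with minimizer $0$ and minimum value $0$. Since $\psi\ge0$, its gradient vanishes wherever its value does. By induction, the gradients at times up to $\omega(C)$ are unchanged. In the run on $\phi+\psi$,
$$u_t=U_t-\sum_{s\le t'<t}\gamma_{s,t'}\partial_u\psi(x_s),\qquad U_t\ge\theta+D\quad\text{for }t>\bar\omega(C). \tag{7}$$
Here $U_t$ is $u_0$ plus the nonnegative contributions of $\phi$.

**Claim.** Let $\psi$ be dormant, with linear part of norm at most $\sqrt2$. Suppose a new coordinate $y$ satisfies
$$F(w):=-\langle w,\partial_yz\rangle\in[0,\bar F]\qquad\text{for all }w\in\mathcal W.$$
If $-\partial_y\psi\ge F_0$ at the sources of a packet $C'$, then $(C',F_0\gamma(C')-6\bar F)$ is reachable whenever this number is positive.

*Proof.* In the run on $\phi+\psi$, the coordinate $y_t$ is nondecreasing. Put $y^\circ=y_{\omega(C')}\ge0$. Replace $\psi$ by the link
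$$\max_{w\in\mathcal W,\ 0\le a\le F(w)}\{\langle w,z(x)\rangle+a(y-y^\circ)-3\|w\|^2-3a^2\}.$$
Where $y\le y^\circ$, the maximizer has $a=0$. So this link is dormant, and the gradients up to time $\omega(C')$ are unchanged.

Its $y$-derivative is $a-F(w)\le0$. Where $y\ge\theta':=y^\circ+6\bar F$, the maximizer has $a=F(w)$, so the derivative vanishes.

Messages arriving before $\omega(C')$ contribute $y^\circ$ to $y$. The packet $C'$ contributes at least $F_0\gamma(C')$ more. Definition 2 therefore holds with coordinate $y$ and threshold $\theta'$. ∎

### A.3 Proof of Lemma 4

We use a smoothed maximum of orthogonal affine functions, as in the classical construction of [14].

(a) Introduce coordinates $y\in\mathbb R$ and $V\in\mathbb R^m$, and let $\bar V$ be the mean of the $V_j$. Put $c=D/(6m^{3/2})$ and
$$\mathcal W=\Big\{w\ge0:\sum_jw_j\le c\Big\},\qquad z_j=\frac{u-\theta-y}{\sqrt m}+\sqrt2\,(V_j-\bar V)-6c(j-1).$$
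This link is dormant. The gradients of the $z_j$ are orthogonal and have squared norm $2$. Consequently,
$$z_j(x_t)=\frac{U_t-\theta}{\sqrt m}-6c(j-1)-2\sum_{s\le t'<t}\gamma_{s,t'}w_j(x_s). \tag{8}$$
The maximizer is $w_j=(z_j-\mu)_+/6$, where $\mu\ge0$ is the multiplier of the sum constraint.

Call $j$ *untouched* at time $t$ if $w_j(x_s)=0$ for all $s<t$. If $j$ and $j+1$ are untouched, then $z_{j+1}=z_j-6c$ by (8). Since $w_j\le c$, this forces $w_{j+1}=0$. Thus indices are touched in order, at most one per iteration. Index $m$ is untouched for all $t\le\omega(C)+m$.

For $\bar\omega(C)<t\le\omega(C)+m$, equations (7) and (8) give
$$z_m\ge D/\sqrt m-6c(m-1)=6c.$$
Hence $\sum_jw_j=c$ at these times. Apply the Claim with $F_0=\bar F=c/\sqrt m=D/(6m^2)$, and use $\gamma(C')-6\ge\gamma(C')/2$.

(b) Use the same link with $m=T-\omega(C)\le2T$. Taking $w=ce_m$ gives $\psi(x_T)\ge3c^2=D^2/(12m^3)$.

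(c) Use $\mathcal W=[0,c]$ and $z=u-\theta$, with $c=D/(2(\sigma+3))$. By (7), $u_T-\theta\ge D-c\sigma$. Therefore
$$\psi(x_T)\ge c(D-c\sigma)-3c^2=\frac{D^2}{4(\sigma+3)}.\qquad∎$$

### A.4 Proof of Lemma 5

*The link.* Let
$$\mathcal K=\{(\xi,\zeta):\ \zeta\ge0,\ \xi\ge\delta\zeta,\ \xi^2+(\zeta+\delta)^2\le1\}.$$
For a point $(X,Y)$, let $(\xi,\zeta)$ maximize $\xi X+\zeta Y-3(\xi^2+\zeta^2)$ over $\mathcal K$. We use three facts.

- **(H1)** If $Y\ge0$ and $X\le-Y/\delta$, the maximum is $0$. This follows from $\zeta\le\xi/\delta$.
- **(H2)** If $X\ge0$ and $Y>0$, then $\zeta\ge1-2\delta-(X+3)/Y$. This follows by comparison with $(\delta,1-2\delta)\in\mathcal K$.
- **(H3)** If $X>0$ and $\zeta>0$, then $\zeta/\xi\le(Y+1)/X-\delta$.

For (H3), the optimality conditions give $\mu,\nu\ge0$ with
$$X=(6+\mu)\xi-\nu,\qquad Y+6\delta=(6+\mu)(\zeta+\delta)+\delta\nu .$$
Thus $(\zeta+\delta)/\xi\le(Y+6\delta)/X$. Now use $\xi\le1$ and $6\delta\le1$.

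Put
$$\Lambda=8/\delta^2,\qquad A=4\delta^{-2}\Lambda^{\lceil2/\delta^2\rceil},\qquad c=\frac D{\sigma+AQ},\qquad\alpha=\alpha(C').$$
With a new coordinate $y$, take $\mathcal W=c\mathcal K$ and $z=(u-u^*,\,y^*-y)$. Write $(X,Y)=z/c$. Then $\partial_u\psi=c\xi$ and $\partial_y\psi=-c\zeta$.

*Choosing the center.* Temporarily modify the run by replacing $\nabla\psi$ with zero at times up to $\omega(C)$. Equation (7) then holds for every center $(u^*,y^*)$. The map
$$(u^*,y^*)\longmapsto(u_\alpha,\ y_\alpha+2cQ/\delta)$$
is continuous. Its range is bounded, because all gradients are bounded uniformly in the center. Brouwer's theorem gives a fixed point. At this center, $X_\alpha=0$ and $Y_\alpha=2Q/\delta$.

For $\bar\omega(C)<t\le\alpha$, equation (7) gives
$$u_t\ge\theta+D-c\sigma=\theta+cAQ. \tag{9}$$
So $\partial_u\phi(x_t)=0$ at these times. Messages arriving at or after $t_0$ have source greater than $\bar\omega(C)$. Hence, for $t_0\le t\le\alpha$,
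$$X_t=\sum_{t\le t'<\alpha}\sum_s\gamma_{s,t'}\xi_s,\qquad Y_t=\frac{2Q}\delta+\sum_{t\le t'<\alpha}\sum_s\gamma_{s,t'}\zeta_s. \tag{10}$$
In particular, $X_t$ is nonnegative and nonincreasing on this range.

*Bounding the movement of $y$.* For $r>0$, let $\lambda(r)$ be the least $\lambda\ge0$ such that $\zeta_t\le\lambda\xi_t$ whenever $t\in[t_0,\alpha]$ and $X_t\ge r$. Always $\lambda(r)\le1/\delta$. Split the sum for $Y_t$ in (10) into three parts.

- Messages with $s<t_0$ contribute at most $Q$.
- Other messages with $X_{t'}<r$ contribute at most $r/\delta$, because their total $\gamma_{s,t'}\xi_s$ is at most $r$.
- The rest have $X_s\ge X_{t'}\ge r$, so they contribute at most $\lambda(r)X_t$.

Therefore
$$Y_t\le2Q/\delta+Q+r/\delta+\lambda(r)X_t. \tag{11}$$
For $r\ge Q$, this implies $Y_t+1\le4r/\delta+\lambda(r)X_t$. Applying (H3) at times with $X_t\ge\Lambda r$ gives
$$\lambda(\Lambda r)\le(\lambda(r)-\delta/2)_+ .$$
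Thus $\lambda(r^*)=0$ for $r^*=\Lambda^{\lceil2/\delta^2\rceil}Q$.

Messages arriving before $t_0$ increase $y$ by at most $cQ$. By (11),
$$0<y^*/c\le Y_{t_0}+Q\le4r^*/\delta=\delta AQ .$$
By (9), $u^*\ge\theta+cAQ$. Fact (H1) now shows that the link is dormant. The modified run is therefore the true run.

*The next overshoot.* At each source $s$ of $C'$, equation (10) and the second weight assumption give $0\le X_s\le Q$ and $Y_s\ge2Q/\delta$. By (H2), $\zeta_s\ge1-3\delta$. The Claim, with $\bar F=c$, reaches
$$c\big((1-3\delta)\gamma(C')-6\big)\ge(1-4\delta)c\,\gamma(C')$$
provided $\gamma(C')\ge6/\delta$. Lemma 5 is to be read with this hypothesis on $C'$. It holds for every packet of a chain, which is the only case used in Section 7.4. ∎

### A.5 Proof of Lemma 8

Put $\nu=1/\bar q<1$. We first show that
$$x,y>0,\quad x+y+cxy=1\quad\Longrightarrow\quad x^\nu+y^\nu\ge1. \tag{12}$$
Assume $x\le y$. Write $1+cx=e^{a-t}$ and $1+cy=e^{a+t}$, with $a=\frac12\ln(1+c)$ and $0\le t<a$. The derivative of $x^\nu+y^\nu$ in $t$ has the sign of
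$$2t-(1-\nu)\ln(y/x).$$
This expression vanishes at $t=0$. It is concave, because the derivative of $\ln(y/x)$ is $k(a+t)+k(a-t)$ for the convex function $k(s)=1/(1-e^{-s})$.

Its sign can therefore change only from positive to negative, so $x^\nu+y^\nu$ is smallest at an endpoint. At $t=0$ we have $x=y=2^{-\bar q}$. As $t\to a$ we have $(x,y)\to(0,1)$. Both give the value $1$, which proves (12).

We now use induction on $N$, the case $N=0$ being trivial. Write $V=\min\Psi$. Let $V_-$ and $V_+$ be the corresponding minima for the lists to the left and right of $v_j$. Then
$$V\le cV_-V_+/v_j. \tag{13}$$
By induction, $V_\pm$ are bounded independently of $v$. Thus the continuous positive function $V(v)$ tends to zero at infinity and attains a maximum on $[0,\infty)^N$. It suffices to bound it at a maximizer. Let $\mathcal M$ be the family of sets minimizing $\Psi$ there.

Adding $j$ to a set multiplies $\Psi$ by
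$$\frac{cxy}{v_j(x+y+v_j)},$$
where $x,y$ are the sums of the two new runs. This factor is strictly increasing in $x$ and $y$. Hence $\ln\Psi$ is submodular on subsets of the support of $v$, with strict inequality for two disjoint nonempty sets. It follows that $\mathcal M$ is closed under intersection, and that any two nonempty members intersect.

At every maximizer, $\emptyset\in\mathcal M$. Otherwise, all members share an index $j$, and slightly decreasing $v_j$ increases $V$. Also $\mathcal M\ne\{\emptyset\}$, since otherwise slightly increasing $v_1$ increases $V$. So $\mathcal M$ has a smallest nonempty member.

Suppose that member contains distinct indices $i,j$, with $v_i\ge v_j$. Replace these entries by $\lambda v_i$ and $v_j/\lambda$, for $\lambda>1$ close to $1$. Every nonempty member of $\mathcal M$ keeps its value, while $\Psi(\emptyset)$ increases. This gives a maximizer at which $\emptyset$ is not a minimizing set, a contradiction.

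Thus $\emptyset$ and some singleton $\{j\}$ both minimize $\Psi$. If $x,y$ are the sums on the two sides of $v_j$, then
$$V=x+y+v_j=cxy/v_j .$$
Since $V_-\le x$ and $V_+\le y$, inequality (13) forces $V_-=x$ and $V_+=y$. Applying (12) to $x/V$ and $y/V$, and then the induction hypothesis, gives
$$V^\nu\le V_-^\nu+V_+^\nu\le\sum_jd_j^\nu.\qquad∎$$
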